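\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Recovery by elimination]{Recovery by elimination: multi-spiked tensor PCA with extensively many orthogonal spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
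\subjclass[2020]{62H25, 62B10, 60B20, 82B44}
\keywords{Multi-spiked tensor PCA, Stiefel manifold, Extensive rank, Recovery threshold, Sequential elimination}

\begin{abstract}
We study multi-spiked tensor PCA of order $p\ge3$ when the number $r$ of orthogonal spikes is proportional to the dimension $N$, and ask whether the spikes help one another to be recovered. For any finite number of distinct signal-to-noise ratios (SNRs), we determine the best achievable correlation with the spikes and the correlation matrix of Langevin dynamics at equilibrium. For equal SNRs, the recovery threshold is strictly decreasing in $r/N$, and it agrees with the single-spike threshold only when $r=o(N)$. For unequal SNRs, arbitrarily weak spikes can be recovered by elimination: if the strong spikes span all but a fraction $\gamma$ of the dimensions, the threshold for the others is asymptotic to an explicit multiple of $\gamma$. These results rest on an exact solution of the problem of denoising a random orthonormal frame whose columns have different noise levels.
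\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many estimation problems in high dimensions involve several hidden directions at once. These directions share the same noise and the same search space, so progress on one of them may obstruct or assist the search for the next. Tensor principal component analysis (tensor PCA), introduced by Richard and Montanari~\cite{RM}, is a convenient model in which to isolate such effects, because its single-spike version is well understood.

Ben Arous, Gerbelot and Piccolo~\cite{BGP1} analyzed Langevin dynamics on the Stiefel manifold for a tensor with a fixed number $r$ of orthogonal spikes. They found a mechanism that they call \emph{sequential elimination}. The columns of the estimator compete for the spikes, and when one column aligns with one spike, the other correlations in the same row and column are suppressed.

Orthogonality suggests a second, cooperative kind of elimination. Someone who has located most vectors of an orthonormal frame has learned something about the remaining ones. This leads to the question of the present paper:
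\begin{center}
\emph{Can a spike that is too weak to be recovered on its own be recovered by elimination?}
\end{center}
One can only expect this when $r$ is of order $N$, and even then the answer is not clear. At SNRs of order one, no spike is ever known exactly. Each estimate has an error of constant norm, and there are of order $N$ such errors.

We show that the answer is yes, and we compute the size of the effect. The recovery threshold for $\alpha N$ orthogonal spikes of equal strength lies strictly below the single-spike threshold for every $\alpha>0$. When strong spikes leave only $\gamma N$ dimensions free, with $\gamma$ small, the weak spikes behave as in a new copy of the model in dimension $\gamma N$. All the errors made on the strong spikes combine into one explicit attenuation factor, which stays bounded away from zero as $\gamma\to0$.

\subsection{Setting}

Fix $p\ge3$ and let $\mathcal S_{N,r}=\{X\in\R^{N\times r}:X^\top X=I_r\}$. We use columns of norm one, where \cite{BGP1} uses norm $\sqrt N$. The spikes $V=[v_1,\dots,v_r]$ are uniformly distributed on $\mathcal S_{N,r}$, and we observe $M$ tensors $Y^\ell=\sqrt N\sum_i\lambda_iv_i^{\otimes p}+W^\ell$, where the $W^\ell$ have independent standard Gaussian entries. A sufficient statistic is
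\begin{equation}\label{eq:model}
Y=\frac1{\sqrt M}\sum_{\ell=1}^MY^\ell=\sqrt N\sum_{i=1}^r\sqrt{\theta_{(i)}}\,v_i^{\otimes p}+W,\qquad\theta_{(i)}=M\lambda_i^2 .
\end{equation}
We call $\theta_{(i)}$ the \emph{strength} of the $i$th spike. A threshold for the strength is thus a threshold for the number of samples.

We assume that the strengths take finitely many values $\theta_1>\dots>\theta_K>0$ that do not depend on $N$. The \emph{level} $I_k\subset[r]$ is the set of spikes of strength $\theta_k$. For $c\in\R^K$ and $i\in I_k$ we write $c_{(i)}=c_k$. As $N\to\infty$, we assume that
\[
r\to\infty,\qquad r/N\to\alpha\in[0,1],\qquad |I_k|/r\to\rho_k>0,
\]
and we set $\nu_k=\alpha\rho_k$.

\subsection{Langevin dynamics at equilibrium}

The Hamiltonian of \cite{BGP1} is $H(X)=-\sqrt N\sum_i\lambda_i\langle Y,x_i^{\otimes p}\rangle$. Langevin dynamics at inverse temperature $\beta$ preserves the measure on $\mathcal S_{N,r}$ with density proportional to $e^{-\beta H}$. For $\beta=\sqrt M$, this measure is the conditional law of $V$ given $Y$. We call a sample $X$ from it an \emph{equilibrium configuration}, and we write $m_{ij}=\langle v_i,x_j\rangle$ for its correlations with the spikes.

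\subsection{Main results}

Spikes of the same level cannot be told apart, so we measure recovery up to a permutation, as in~\cite{BGP2}.

\begin{defn}[Optimal correlation]
The \emph{optimal correlation} of level $k$ is
\[
\Opt_k=\sup\ \E\max_{\sigma}\frac1{|I_k|}\sum_{i\in I_k}\langle v_i,u_{\sigma(i)}\rangle^2 ,
\]
where $\sigma$ ranges over the permutations of $[r]$, and the supremum is over all possibly randomized estimators that produce unit vectors $u_1,\dots,u_r$ from $Y$. The level is \emph{recoverable} if $\liminf_N\Opt_k>0$, and \emph{unrecoverable} if $\Opt_k\to0$.
\end{defn}

We begin with spikes of equal strength.

\begin{thm}[Equal SNRs]\label{thm:equal}
Let $K=1$ and $\theta_1=\theta$. There is a number $\theta_c(\alpha)>0$, given by \eqref{eq:thetac}, such that the spikes are recoverable if $\theta>\theta_c(\alpha)$ and unrecoverable if $\theta<\theta_c(\alpha)$.
\begin{itemize}
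\item[(a)] \textbf{Sublinear rank.} We have $\theta_c(0)=\min_{0<q<1}q^{-p}(-\log(1-q)-q)$, which is the single-spike threshold of~\cite{JLM,LMLKZ}.
\item[(b)] \textbf{Extensive rank.} The function $\theta_c$ is strictly decreasing on $[0,1]$.
\item[(c)] \textbf{Large order.} For every $\alpha\in[0,1]$, we have $\theta_c(\alpha)/\log p\to1-\alpha/2$ as $p\to\infty$.
\end{itemize}
\end{thm}

The gain in (b) is due to orthogonality. If the spikes were independent, then revealing all but one of them would leave exactly the single-spike problem. Our second result answers the question posed above.

\begin{thm}[Recovery by elimination]\label{thm:elim}
The following holds for all but countably many $\theta_1>\theta_c(0)$. In the model with $N$ spikes of strength $\theta_1$, the optimal correlation has a limit $\bar q$, and
\[
\chi\coloneqq1-\frac1{p\,\theta_1\bar q^{\,p-1}}>0 .
\]
Fix $a\in(0,1]$, and consider the model with $(1-\gamma+o(1))N$ strong spikes of strength $\theta_1$ and $(a\gamma+o(1))N$ weak spikes of strength $\theta_2<\theta_1$.
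\begin{itemize}
\item[(a)] \textbf{Threshold.} For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for $0<\gamma<\gamma_0$, the weak spikes are
\[
\text{recoverable if }\ \theta_2\ge(1+\varepsilon)\frac{\gamma\,\theta_c(a)}{\chi^{p}},\qquad
\text{unrecoverable if }\ \theta_2\le(1-\varepsilon)\frac{\gamma\,\theta_c(a)}{\chi^{p}} .
\]
\item[(b)] \textbf{Correlation.} For all but countably many $\vartheta>0$, the optimal correlation in the model with rank ratio $a$ and equal strengths $\chi^p\vartheta$ has a limit $q'$, and for $\theta_2=\gamma\vartheta$ all limit points of $\Opt_2$ tend to $\chi q'$ as $\gamma\to0$.
\end{itemize}
\end{thm}

In particular, spikes of any fixed positive strength become recoverable once $\gamma$ is small enough. An oracle that revealed the strong spikes exactly would give the same statement with $\chi=1$. Thus estimating them, with errors that do not vanish, costs only the factor $\chi^{-p}$.

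Both theorems follow from Theorem~\ref{thm:general}, which treats any number of levels. That theorem also shows that an equilibrium configuration has the pattern of correlations produced by sequential elimination: a typical row or column of $(m_{ij})$ has at most one macroscopic entry, whose size is the optimal correlation.

\begin{rmk}
Our results concern equilibrium and statistical possibility. We make no claim about the time that Langevin dynamics needs to reach equilibrium. The recovery guarantees for the dynamics in~\cite{BGP1} require strengths that grow polynomially in $N$.
\end{rmk}

\subsection{Related works}

The single-spike threshold was determined in~\cite{LMLKZ,JLM}, and its behavior for large $p$ in~\cite{PWB}. For a fixed number of independent spikes, Chen, Handschy and Lerman~\cite{CHL} showed that detection is impossible when every spike is below its own threshold. Theorem~\ref{thm:equal}(b) shows that extensively many orthogonal spikes can be recovered in this situation. The Stiefel formulation and the elimination picture come from~\cite{BGP1,BGP2}.

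For tensors of fixed rank, the mutual information is given by a variational formula~\cite{LBM,CMX,RR}. For even order and independent entries, Morsi and Rahman~\cite{MR} recently reduced it, under further mild hypotheses, to the rank-one formula. The same reduction holds for matrices of rank $o(\sqrt{\log N})$~\cite{BKR}. Our potential has the familiar shape of these formulas, and we derive it by the Hamilton--Jacobi approach of Mourrat and of Chen, Mourrat and Xia~\cite{CMX}. The difference is that its entropy term does not split over the spikes. Computing that term is what gives Theorems~\ref{thm:equal} and~\ref{thm:elim}.

The entropy term comes from a matrix denoising problem of extensive rank. For $K=1$ this problem is invariant on both sides and is an instance of the setting of~\cite{TEKMZ,PM}. We take from these works and from~\cite{BABP} the idea of reading the optimal singular values off a resolvent. For $K\ge2$ the observation is no longer right-invariant, and we know of no earlier solution. The normalizing constant of its posterior is a real, rectangular version of the external field integral of Br\'ezin and Gross~\cite{BG}. The resolvent equations that we use are a special case of those in~\cite{HLN}. Finally, Lemma~\ref{lem:converse} adapts the blowing-up and semigroup proofs of strong converses in information theory~\cite{AGK,LHV}.

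\subsection{Overview}

Section~\ref{sec:outline} sketches the arguments, and Section~\ref{sec:main} states the results for general SNRs. Section~\ref{sec:prelim} collects preliminary estimates. We solve the denoising problem in Section~\ref{sec:linear} and the tensor problem in Section~\ref{sec:general}. Theorems~\ref{thm:equal} and~\ref{thm:elim} are proved in Sections~\ref{sec:equal} and~\ref{sec:two}.

\section{Outline of proofs}\label{sec:outline}

\subsection{From the tensor to a linear model}

If the spikes of level $k$ are known with correlation $q_k$, then the tensor acts as a linear observation of each of them with SNR $s_k=p\theta_kq_k^{p-1}$. To justify this, we must show that $\sum_{i,j}m_{ij}^p$ is carried by the diagonal once a little side information has fixed the labels. The $r^2$ small entries are not negligible in Frobenius norm. For $p\ge3$, however, it is enough to control the largest off-diagonal entry of each column.

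We do this by a strong converse. Suppose that an estimator beats the optimal correlation with probability $e^{-o(N)}$. Given slightly better data, we run it on many degraded copies of the data and obtain a list that contains a good guess. A weak linear observation picks this guess out of the list, which contradicts optimality.

\subsection{Solving the linear model}

After a rescaling of the columns, the posterior of the linear model has density proportional to $\exp(N\Tr X^\top J)$ for a data matrix $J$. Its mean has the same singular vectors as $J$, even though the law of $J$ is not right-invariant. The resolvent of $J$ is governed by the two coefficients of a quadratic polynomial. Because the mean and the variance of each column of $J$ involve the same parameter, both roots of this polynomial solve one scalar equation $R(b)=x$. One of the roots gives the posterior mean, and all correlations reduce to one-dimensional integrals. The factor $\chi$ appears in a scaling limit of these integrals.

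\section{Main results}\label{sec:main}

\subsection{The linear model}

Let $s\in[0,\infty)^K$. In the \emph{linear model} we observe $y_i=\sqrt{Ns_{(i)}}\,v_i+z_i$ for $i\in[r]$, where the $z_i$ are independent standard Gaussian vectors. For $\tau>0$, let $(A,B)$ be the unique positive solution (see Lemma~\ref{lem:q}) of
\begin{equation}\label{eq:AB}
B=1-\sum_k\frac{\nu_ks_k^2}{P_k},\qquad \tau=A\Big(1-\sum_k\frac{\nu_ks_k}{P_k}\Big),\qquad\text{where } P_k=s_k^2+Bs_k+A .
\end{equation}
Define
\begin{equation}\label{eq:q}
\sq_k(s)=\frac1{2\pi}\int_0^\infty\frac{s_k}{P_k}\,\frac{\sqrt{(4A-B^2)_+}}{A}\,d\tau,\qquad
\psi(s)=\frac12\int_0^1\sum_k\rho_ks_k\,\sq_k(us)\,du .
\end{equation}
If $\alpha=0$, then $B=1$ and $A=\tau$, and the substitution $\tau=\frac14+v^2$ gives $\sq_k(s)=s_k/(1+s_k)$.

When all $s_k$ are positive, we also set
\[
R(b)=b\Big(b-1+\sum_k\frac{\nu_ks_k}{b+s_k}\Big).
\]
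The bracket is convex in $b\ge0$ and nonpositive at $0$. Hence, for $\xi>0$, the equation $R(b)=\xi$ has a unique positive solution $b(\xi)$, and $R'(b(\xi))>0$. Since $b^2-b\le R(b)\le b^2$, we have $\sqrt\xi\le b(\xi)\le\sqrt\xi+1$.

\begin{prop}[Denoising an orthonormal frame]\label{prop:linear}
Let $\bar V=[\bar v_1,\dots,\bar v_r]$ be the posterior mean in the linear model. If $s_k>0$ and $i\in I_k$, then $\E\norm{\bar v_i}^2\to\sq_k(s)$. Moreover, if $\alpha>0$, all $s_k$ are positive, and $J$ is the matrix with columns $\sqrt{s_{(i)}/N}\,y_i$, then
\begin{equation}\label{eq:mean}
\frac1r\,\E\norm{\bar V-J\,b(J^\top J)^{-1}}_{\mathrm F}^2\to0 .
\end{equation}
\end{prop}

\subsection{The tensor model with general SNRs}

For $q\in[0,\infty)^K$, set
\[
s_k(q)=p\,\theta_kq_k^{p-1},\qquad\Phi(q)=\psi(s(q))-\frac{p-1}2\sum_k\rho_k\theta_kq_k^p ,
\]
and let $\mathcal M$ be the set of maximizers of $\Phi$ on $[0,1]^K$.

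\begin{thm}[General SNRs]\label{thm:general}
\leavevmode
\begin{itemize}
\item[(a)] \textbf{Mutual information.} We have $I(V;Y)/(Nr)\to\frac12\sum_k\rho_k\theta_k-\max\Phi$.
\item[(b)] \textbf{Optimal correlations.} Every limit point of $\Opt_k$ lies between $\min_{q\in\mathcal M}q_k$ and $\max_{q\in\mathcal M}q_k$. If $\theta$ is replaced by $t\theta$, then $\mathcal M$ is a single point for all but countably many $t>0$.
\item[(c)] \textbf{Correlations at equilibrium.} If $\mathcal M=\{q\}$, then an equilibrium configuration satisfies
\[
\E\min_\sigma\frac1r\sum_{i,j=1}^r\big|\,|m_{i\sigma(j)}|-q_{(i)}\delta_{ij}\big|^3\to0,
\]
where $\sigma$ ranges over the permutations that preserve each level.
\end{itemize}
\end{thm}

For $K=1$ we display the dependence on the parameters by writing $\sq^\alpha$, $\psi^\alpha$ and $\Phi^{\alpha,\theta}$. The threshold in Theorem~\ref{thm:equal} is
\begin{equation}\label{eq:thetac}
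\theta_c(\alpha)=\min_{s>0}\Theta^\alpha(s),\qquad\Theta^\alpha(s)=\Big(\frac sp\Big)^p\Big(\frac{p-1}{2\psi^\alpha(s)}\Big)^{p-1}.
\end{equation}

\section{Preliminary results}\label{sec:prelim}

\subsection{The functions $\sq_k$}

\begin{lem}\label{lem:q}
\leavevmode
\begin{itemize}
\item[(a)] The system \eqref{eq:AB} has a unique positive solution. It is continuous in $(\nu,s,\tau)$, it satisfies $A\ge\tau$, and $A\to0$ as $\tau\to0$.
\item[(b)] The integrand defining $\sq_k$ is at most $2s_k/((s_k^2+\tau)\sqrt\tau)$. We have $\sq_k<1$, and $\sq_k$ is continuous in $(\nu,s)$ where $s_k>0$.
\item[(c)] We have $\sq_k(s)\le4s_k/\gamma_k$, where $\gamma_k=1-\sum_{l\ne k}\nu_l$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Fix $A>0$. The function $B\mapsto B-1+\sum_k\nu_ks_k^2/P_k$ is convex, negative at $0$, and tends to infinity. It therefore has one positive zero $B(A)$, which is continuous and nondecreasing in $A$. Expanding $\alpha=\sum_k\nu_kP_k/P_k$ at this zero gives
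\[
B\Big(1-\sum_k\frac{\nu_ks_k}{P_k}\Big)=1-\alpha+A\sum_k\frac{\nu_k}{P_k}>0 .
\]
Thus the second equation in \eqref{eq:AB} defines a positive, continuous, strictly increasing function $\tau(A)$, with $A-\sum_k\nu_ks_k\le\tau(A)\le A$. It is a bijection of $(0,\infty)$. Continuity in the parameters follows from uniqueness, these bounds and $B\le1$.

(b) The bound follows from $A\ge\tau$ and is strict when $s_k>0$. Its integral is $2\pi$. Continuity follows by dominated convergence.

(c) Since $\nu_k\le\gamma_k$, we have $B\ge\gamma_k(1-s_k^2/P_k)$, that is, $P_k\ge\gamma_k(s_k+A/B)$. Where $B^2<4A$, this gives $(s_k+\sqrt A)^2\ge P_k\ge\gamma_k(s_k+\sqrt A)/2$. By (b) we may assume $s_k\le\gamma_k/4$. Then $A\ge\max(\tau,\gamma_k^2/16)$ wherever the integrand is nonzero. The integrand is at most $2s_kA^{-3/2}$, so $\sq_k\le12s_k/(\pi\gamma_k)$.
\end{proof}

\subsection{The enriched model}

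For $t\ge0$ and $h\in[0,\infty)^K$, let $\cY$ consist of the tensor \eqref{eq:model} with strengths $t\theta$ and of the linear model with SNRs $h$, with independent noises. Let $NrF_N(t,h)$ be the relative entropy of the law of $\cY$ with respect to the standard Gaussian measure. Let $\bar V$ be the posterior mean, let $X$ be a posterior sample, and put $m_{ij}=\langle v_i,x_j\rangle$ and $Q=\E[\bar V^\top\bar V]$. Given $\cY$, the matrices $V$ and $X$ are independent and identically distributed. We use the following facts, which hold for every $N$ and $r$.

\begin{lem}[{\cite[(2.1), (2.2) and Lemmas 2.1--2.3]{CMX}}]\label{lem:convex}
The function $F_N$ is $C^1$ and convex, each of its partial derivatives is nondecreasing in each variable, and
\[
\partial_tF_N=\frac1{2r}\,\E\sum_{i,j}\sqrt{\theta_{(i)}\theta_{(j)}}\,m_{ij}^p,\qquad\partial_{h_k}F_N=\frac1{2r}\sum_{i\in I_k}Q_{ii}.
\]
The same holds if each column is given its own parameter $h_i$.
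\end{lem}

Every row and column of $(m_{ij})$ has norm at most one, so $F_N$ is Lipschitz uniformly in $N$. The matrix $Q$ has operator norm at most one and is invariant under permutations within levels. Hence $Q_{ii}$ depends only on the level of $i$, and
\begin{equation}\label{eq:offdiag}
\max_{i\ne j}|Q_{ij}|=O(r^{-1/2}).
\end{equation}

\subsection{A strong converse and concentration of the correlations}

Fix $(t,h)$ and $\epsilon\in(0,1]$. Let $\cY'$ be the observation with parameters $(1+\epsilon)(t,h)$, and let $y'=\sqrt{N\epsilon}\,V+Z'$, with independent standard Gaussian noise $Z'$. We write $Q^+$ for the matrix $Q$ of the pair $(\cY',y')$. By sufficiency, it is the matrix $Q$ at the parameters $((1+\epsilon)t,(1+\epsilon)h+\epsilon\mathbf 1)$. We realize $\cY$ as
\begin{equation}\label{eq:degrade}
\cY=(1+\epsilon)^{-1/2}(\cY'+\sqrt\epsilon\,\mathcal Z),
\end{equation}
where $\mathcal Z$ is independent and standard Gaussian. A random vector is \emph{computed from} some data if it is a function of these data and of independent randomness.

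\begin{lem}[Selection from a list]\label{lem:list}
Let $c\in\R^r$ be a unit vector, and let $u_0,u_1,\dots,u_L$ be vectors in the unit ball computed from $\cY'$. For a universal constant $C$,
\[
\E\max_{1\le\ell\le L}\langle Vc-u_0,u_\ell\rangle^2\le\E\norm{Vc-u_0}^2-(1-c^\top Q^+c)+C\sqrt{\frac{\log 2L}{N\epsilon}} .
\]
\end{lem}

\begin{proof}
We may assume $\log2L\le N\epsilon$. Put $\xi_\ell=\langle Vc-u_0,u_\ell\rangle\in[-2,2]$. From $y'$ we obtain $\hat\xi_\ell=\xi_\ell+\langle Z'c,u_\ell\rangle/\sqrt{N\epsilon}$. The error $\zeta=\max_\ell|\hat\xi_\ell-\xi_\ell|$ satisfies $\E\zeta^2\le C\log(2L)/(N\epsilon)$. If $n$ maximizes $|\hat\xi_n|$, then $|\xi_n|\ge\max_\ell|\xi_\ell|-2\zeta$, and so
\[
\norm{Vc-u_0-\hat\xi_nu_n}^2\le\norm{Vc-u_0}^2-\xi_n^2+\zeta^2\le\norm{Vc-u_0}^2-\max_\ell\xi_\ell^2+8\zeta+\zeta^2 .
\]
The mean of the left side is at least the minimum mean square error $1-c^\top Q^+c$.
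\end{proof}

We call a vector $w$ computed from $\cY$ \emph{equivariant} if applying an element of $O(N)$ to $\cY$ transforms the conditional law of $w$ by the same element. The posterior means $\bar v_j$ are equivariant.

\begin{lem}[Strong converse]\label{lem:converse}
For all $\epsilon,\delta\in(0,1]$ there are $c_0>0$ and $N_0$ such that, for $N\ge N_0$, every $c\in\R^r$ and every equivariant $w$ computed from $\cY$,
\[
\PP\big(2\langle w,Vc\rangle-\norm w^2>c^\top Q^+c+\delta\norm c^2\big)\le e^{-c_0N}.
\]
\end{lem}

\begin{proof}
By homogeneity we may take $\norm c=1$. Suppose that the event has probability $\pi_0>e^{-c_0N}$. Since $O(N)$ acts transitively on $\mathcal S_{N,r}$, its conditional probability given $V$ is also $\pi_0$. Fix $V$, and let $g(z)$ be the conditional probability of the event given that the noise in $\cY'$ equals $z$.

The set $\mathcal A=\{g\ge\pi_0/2\}$ has Gaussian measure at least $\pi_0/2$. By the Gaussian concentration inequality $\PP(\mathcal A)\,\PP(\operatorname{dist}(z,\mathcal A)\ge d)\le e^{-d^2/4}$, with probability at least $1-2e^{-c_0N}$ there is $z_0\in\mathcal A$ with $\norm{z-z_0}^2\le8c_0N$. By \eqref{eq:degrade} and the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio,
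\[
g(z_0)^2\le g(z)\,e^{\norm{z-z_0}^2/\epsilon},\qquad\text{so that}\qquad g(z)\ge\tfrac14e^{-10c_0N/\epsilon}.
\]

Now generate $L=\lceil e^{11c_0N/\epsilon}\rceil$ copies $w_1,\dots,w_L$ of $w$, independently given $\cY'$. With probability $1-o(1)$, one of them satisfies the event. Put $u_0=0$ and $u_\ell=w_\ell/\norm{w_\ell}$, with $0/0=0$. Since $2\langle w_\ell,Vc\rangle-\norm{w_\ell}^2\le\langle u_\ell,Vc\rangle^2$, Lemma~\ref{lem:list} gives
\[
c^\top Q^+c+\delta-o(1)\le c^\top Q^+c+C'\sqrt{c_0}/\epsilon .
\]
Here $C'$ is universal and the $o(1)$ depends only on $N$, $c_0$ and $\epsilon$. This is a contradiction for $c_0=(\delta\epsilon/2C')^2$ and $N$ large.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Let $\Delta=\max_j(Q^+_{jj}-Q_{jj})$. Uniformly in $j$, and in vectors $u_1,\dots,u_r$ of the unit ball computed from $\cY$,
\begin{align}
\E\max_i|\langle v_j-\bar v_j,u_i\rangle|&\le\sqrt\Delta+o(1),\label{eq:c1}\\
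\E\big|\norm{\bar v_j}^2-Q_{jj}\big|+\E\max_i|m_{ij}-Q_{jj}\delta_{ij}|&\le6\sqrt\Delta+o(1).\label{eq:c2}
\end{align}
\end{lem}

\begin{proof}
The bound \eqref{eq:c1} is Lemma~\ref{lem:list} with $c=e_j$ and $u_0=\bar v_j$. Next, let $\eta\in(0,1]$ and apply Lemma~\ref{lem:converse} to $w=\bar v_j$ and the $2r$ vectors $c=e_j\pm\eta e_i$. With probability at least $1-2re^{-c_0N}$,
\[
2\langle v_j,\bar v_j\rangle-\norm{\bar v_j}^2+2\eta\max_i|\langle v_i,\bar v_j\rangle-Q^+_{ij}|\le Q^+_{jj}+\eta^2+4\delta .
\]
The first two terms together have mean $Q_{jj}$. As $\delta$ is arbitrary, we get $2\eta\,\E\max_i|\langle v_i,\bar v_j\rangle-Q_{ij}^+|\le\Delta+\eta^2+o(1)$, uniformly in $\eta$. Optimizing in $\eta$, and using \eqref{eq:offdiag} for $Q^+$, gives
\[
\E\max_i|\langle v_i,\bar v_j\rangle-Q_{jj}\delta_{ij}|\le2\sqrt\Delta+o(1).
\]
To bound the first term in \eqref{eq:c2}, combine this with \eqref{eq:c1} for $u_i=\bar v_j$. For the second, take $u_i=x_i$ in \eqref{eq:c1} and exchange $V$ and $X$, which bounds $\E\max_i|m_{ij}-\langle v_i,\bar v_j\rangle|$.
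\end{proof}

\section{Proofs for the linear model}\label{sec:linear}

We first assume that $\alpha>0$ and that all $s_k$ are positive. With $S=\diag(s_{(i)})$, we have $J=VS+N^{-1/2}ZS^{1/2}$. Let $J=\sum_\ell d_\ell u_\ell w_\ell^\top$ be its singular value decomposition, and let $\Pi_k$ be the coordinate projection onto $I_k$. Define
\[
\mu_N=\frac1N\sum_\ell\delta_{d_\ell^2},\qquad\kappa_{N,k}=\frac1N\sum_\ell d_\ell\langle u_\ell,V\Pi_kw_\ell\rangle\,\delta_{d_\ell^2},
\]
so that $|\kappa_{N,k}|(d\xi)\le\sqrt\xi\,\mu_N(d\xi)$. We need two lemmas.

\begin{lem}\label{lem:resolvent}
The measures $\mu_N$ and $\kappa_{N,k}$ converge weakly in probability to compactly supported deterministic measures $\mu$ and $\kappa_k$. As functions of $x=-\tau$, the quantities $A$ and $B$ extend analytically to $\C\setminus[0,\infty)$, where they satisfy \eqref{eq:AB} with $P_k\ne0$. At infinity, $A=-x+O(1)$ and $B=1+o(1)$. Moreover,
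\begin{equation}\label{eq:stieltjes}
\int\frac{\mu(d\xi)}{\xi-x}=-\frac Ax\sum_k\frac{\nu_k}{P_k},\qquad\int\frac{\kappa_k(d\xi)}{\xi-x}=\frac{\nu_ks_k}{P_k}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:b}
The measure $\mu$ has no atoms, and $\sum_k\kappa_k(d\xi)=\xi\,b(\xi)^{-1}\mu(d\xi)$. For $\xi>0$,
\begin{equation}\label{eq:invb}
\frac1{b(\xi)}=\frac1{2\pi}\int_0^\infty\frac{\sqrt{(4A-B^2)_+}}{A}\,\frac{d\tau}{\xi+\tau}.
\end{equation}
\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:linear}}]
The posterior has density proportional to $\exp(N\Tr X^\top J)$. It is invariant under the simultaneous reflection of $u_\ell$ and $w_\ell$, and under orthogonal maps of $\R^N$ that fix all the $u_\ell$. Therefore
\[
\bar V=\sum_\ell f_\ell u_\ell w_\ell^\top,\qquad f_\ell=\E[\langle u_\ell,Vw_\ell\rangle\mid J]\in[-1,1].
\]
The vector $(Nf_\ell)$ is the gradient of the log-partition function, which is convex and symmetric in $(d_\ell)$. Hence the $f_\ell$ are ordered in the same way as the $d_\ell$.

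Put $\hat f(\xi)=\sqrt\xi/b(\xi)\in(0,1]$. For a compact interval $\mathcal J\subset(0,\infty)$, the two lemmas give
\[
\frac1N\sum_{d_\ell^2\in\mathcal J}\langle u_\ell,Vw_\ell\rangle\to\int_{\mathcal J}\hat f\,d\mu
\]
in probability, and hence in $L^1$. Conditioning on $J$ gives the same limit with $f_\ell$ in place of $\langle u_\ell,Vw_\ell\rangle$. Now cover all but $\delta$ of the mass of $\mu$ by finitely many nonoverlapping such intervals, each of mass at most $\delta$, on each of which $\hat f$ varies by at most $\delta$. By monotonicity, the oscillations of $(f_\ell)$ over these intervals add up to at most $2$. It follows that $N^{-1}\sum_\ell|f_\ell-\hat f(d_\ell^2)|\le5\delta+o_\PP(1)$, which proves \eqref{eq:mean}.

Since $\E\norm{\bar v_i}^2=\E\langle v_i,\bar v_i\rangle$, we deduce that
\[
\frac1N\sum_{i\in I_k}\E\norm{\bar v_i}^2=\E\int\frac{d\kappa_{N,k}}b+o(1)\to\int\frac{d\kappa_k}{b}=\nu_k\sq_k(s).
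\]
The last equality follows from \eqref{eq:invb} and \eqref{eq:stieltjes}. The limit and the use of Fubini's theorem are justified by $|\kappa_{N,k}|/b\le\mu_N$ and $\mu(\{0\})=0$.

If some $s_k$ vanish, we discard the corresponding columns. The remaining frame is still uniform, and \eqref{eq:AB} does not change. Finally, let $\alpha=0$. The linear estimator gives $\E\norm{\bar v_i}^2\ge s_k/(1+s_k)$. Observing further columns can only increase $\E\norm{\bar v_i}^2$, so its upper limit is at most the value of $\sq_k(s)$ for any positive rank ratio. By Lemma~\ref{lem:q}(b), this value tends to $s_k/(1+s_k)$ as the ratio tends to zero.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:resolvent}}]
By invariance we may take $v_i=e_i$. For $\Im z>0$ and $x=z^2$, let
\[
\mathcal H=\begin{pmatrix}0&J\\J^\top&0\end{pmatrix},\qquad G=(z-\mathcal H)^{-1},\qquad g_1=\frac1N\E\Tr G_{11},\qquad g_2=\frac1N\E\Tr SG_{22}.
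\]
The blocks of $G$ satisfy $G_{12}=J(x-J^\top J)^{-1}$ and $G_{22}=z(x-J^\top J)^{-1}$. By the Gaussian Poincar\'e inequality, $N^{-1}\Tr DG$ has variance $O(N^{-2})$ for every deterministic $D$ of bounded norm. Gaussian integration by parts then gives, in operator norm,
\[
\big(z-\E\mathcal H-\diag(g_2I_N,\,g_1S)\big)\,\E G=I+O(1/N).
\]
As $\Im g_1,\Im g_2\le0$, the first factor has an inverse of norm at most $1/\Im z$. Set $A=-z(z-g_2)$ and $B=g_1(z-g_2)$. The inverse consists of $N-r$ scalar blocks $(z-g_2)^{-1}$ and, for each $i\in I_k$, of the block
\[
\begin{pmatrix}z-g_2&-s_k\\-s_k&z-g_1s_k\end{pmatrix}^{-1}=-\frac1{P_k}\begin{pmatrix}z-g_1s_k&s_k\\s_k&z-g_2\end{pmatrix}.
\]

The norm of $J$ is bounded with probability tending to one. So, along a subsequence, $g_1$ and $g_2$ converge to Cauchy transforms of compactly supported symmetric positive measures, the first of which has mass one. Taking traces in the block formula, the limits satisfy
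\[
g_1=\frac{1-\alpha}{z-g_2}-\sum_k\nu_k\frac{z-g_1s_k}{P_k},\qquad g_2=-(z-g_2)\sum_k\frac{\nu_ks_k}{P_k}.
\]
These are the equations \eqref{eq:AB} with $\tau=-x$. For imaginary $z$, both $A$ and $B$ are positive, so Lemma~\ref{lem:q}(a) and analyticity show that the limit does not depend on the subsequence. The block formula and the variance bound give the convergence of the Stieltjes transforms of $\mu_N$ and $\kappa_{N,k}$ to \eqref{eq:stieltjes}, and hence the weak convergence. The behavior at infinity follows from $zg_1\to1$ and $zg_2=O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:b}}]
Let $b,b'$ be the roots of $b^2-Bb+A=0$, so that $P_k=(s_k+b)(s_k+b')$. By \eqref{eq:AB},
\[
b^2-b=-A-b\sum_k\frac{\nu_ks_k^2}{P_k},\qquad\text{while}\qquad\frac{bs_k}{b+s_k}=\frac{bs_k^2+As_k}{P_k}.
\]
Adding these and using \eqref{eq:AB} again gives the key identity
\begin{equation}\label{eq:key}
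R(b)=R(b')=x .
\end{equation}
In particular, neither root is real when $\Im x>0$. At infinity the roots are $\pm\sqrt x+O(1)$. By continuity, for $\Im x>0$ exactly one root lies in the upper half-plane, and it is analytic in $x$. For large $|x|$ it is the unique solution of $R(b)=x$ of the form $\sqrt x+O(1)$. By the identity theorem, it is the analytic continuation of the function $b$ defined in Section~\ref{sec:main}.

Thus $1/b$ is positive on $(0,\infty)$, vanishes at infinity, and maps the upper half-plane to the lower one. Such a function has the form $\int_{[0,\infty)}(x+\tau)^{-1}\omega(d\tau)$ for a positive measure $\omega$ \cite[Chapter 7]{SSV}. There is no atom at $0$, because $\xi/b(\xi)$ equals the bracket in the definition of $R$, which tends to $0$ as $\xi\downarrow0$. Near the negative axis, $1/b$ is locally bounded, and $-\Im(1/b)$ tends to $\sqrt{(4A-B^2)_+}/(2A)$. Stieltjes inversion gives \eqref{eq:invb}.

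Next, put $\kappa=\sum_k\kappa_k$. By \eqref{eq:stieltjes} and $A/b=b'$,
\[
\int\frac{\kappa(d\xi)}{\xi-x}-\frac x{b(x)}\int\frac{\mu(d\xi)}{\xi-x}=\sum_k\nu_k\frac{s_k+b'}{P_k}=\sum_k\frac{\nu_k}{s_k+b(x)} .
\]
The right side and the factor $x/b(x)$ are analytic and real on $(0,\infty)$. By Stieltjes inversion, $\kappa=(\xi/b)\mu$ on $(0,\infty)$. Neither side has mass at $0$.

Finally, $\mu(\{0\})=\lim_{\tau\to0}A\sum_k\nu_k/P_k=0$ by Lemma~\ref{lem:q}(a). Suppose that $\mu$ has an atom at $\xi_0>0$. Then so does $\kappa$, whose transform is $1+x/A$ by \eqref{eq:AB}. Hence $A\to0$ as $x\to\xi_0$ vertically. This forces $b'\to0$ and $R(b')\to0$, contradicting \eqref{eq:key}.
\end{proof}

We record some consequences. Integrating the derivatives in Lemma~\ref{lem:convex} shows that $F_N(0,\cdot)\to\psi$, and that $\partial_k\psi=\rho_k\sq_k/2$ where $s_k>0$. The same lemma shows that $\psi$ is convex and supermodular. Since the relative entropy is convex and symmetric in the SNRs of the individual columns,
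\begin{equation}\label{eq:order}
s_k\ge s_l>0\quad\Longrightarrow\quad\sq_k(s)\ge\sq_l(s).
\end{equation}
For $q_k>0$, the derivative $\partial_k\Phi(q)$ has the sign of $\sq_k(s(q))-q_k$. Hence $\mathcal M$ is also the set of maximizers on $[0,\infty)^K$. By Lemma~\ref{lem:q}(c), every $q\in\mathcal M$ satisfies
\begin{equation}\label{eq:fixed}
q_k>0\quad\Longrightarrow\quad q_k=\sq_k(s(q))\quad\text{and}\quad q_k^{p-2}\ge\frac{\gamma_k}{4p\theta_k}.
\end{equation}

\section{Proofs for general SNRs}\label{sec:general}

We use two standard facts about convex functions \cite[Theorems 24.5 and 25.6]{Rock}. If convex functions converge, then at an interior point all limit points of their gradients are subgradients of the limit. Subgradients at an interior point are convex combinations of limits of nearby gradients.

\subsection{The free energy}

Let $\Phi_{t,h}(q)=\psi(h+ts(q))-t\frac{p-1}2\sum_k\rho_k\theta_kq_k^p$.

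\begin{lem}\label{lem:HJ}
The functions $F_N$ converge to $f(t,h)=\max_{q\in[0,1]^K}\Phi_{t,h}(q)$. Call $(t,h)$ \emph{regular} if it is an interior point at which $f$ is differentiable. At a regular point, $\lim_{\epsilon\to0}\limsup_N\Delta=0$, the vector $q$ with entries $q_k=2\partial_{h_k}f/\rho_k$ maximizes $\Phi_{t,h}$, and
\begin{equation}\label{eq:HJ}
\partial_tf=\frac12\sum_k\rho_k\theta_kq_k^p .
\end{equation}
\end{lem}

\begin{proof}
Let $f$ be any locally uniform subsequential limit of $F_N$. It is convex and Lipschitz, and $f(0,\cdot)=\psi$. At a regular point of $f$, the facts above give $Q_{jj}\to q_{(j)}$ and the claim about $\Delta$. By \eqref{eq:c2}, $\E\max_i|m_{ij}-q_{(j)}\delta_{ij}|\to0$. Since $p\ge3$, we have $\sum_{i\ne j}|m_{ij}|^p\le\max_{i\ne j}|m_{ij}|$. Thus \eqref{eq:HJ} follows from Lemma~\ref{lem:convex}.

At the same point, convexity and \eqref{eq:HJ} give
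\[
f(0,h+ts(q))\ge f(t,h)-t\,\partial_tf+\frac t2\sum_k\rho_kq_ks_k(q)=f(t,h)+t\,\frac{p-1}2\sum_k\rho_k\theta_kq_k^p .
\]
That is, $f(t,h)\le\Phi_{t,h}(q)$. Regular points are dense, so $f\le\max\Phi_{t,h}$ everywhere.

Conversely, fix $t>0$ and $q'\in[0,\infty)^K$. For almost every $h$, almost every point of the segment $u\mapsto(u,h+(t-u)s(q'))$, $u\in[0,t]$, is regular. At such a point, the derivative of $f$ along the segment is
\[
\frac12\sum_k\rho_k\theta_k\big(q_k^p-p\,(q_k')^{p-1}q_k\big)\ge-\frac{p-1}2\sum_k\rho_k\theta_k(q'_k)^p .
\]
Integrating gives $f(t,h)\ge\Phi_{t,h}(q')$, and this extends to all $(t,h)$ by continuity. This identifies $f$ and shows that $q$ is a maximizer.
\end{proof}

\subsection{The correlations}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Part (a) follows from Lemma~\ref{lem:HJ} and the identity $I(V;Y)=\frac N2\sum_i\theta_{(i)}-NrF_N(1,0)$. In Steps 1 to 4 we assume that $\mathcal M=\{q\}$, and $X$ denotes an equilibrium configuration.

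\smallskip
\textbf{Step 1: Removing the side information.} As $(t,h)\to(1,0)$, the maximizers of $\Phi_{t,h}$ tend to $q$. By Lemma~\ref{lem:HJ}, the gradients of $f$ at regular points then tend to $\frac12(\sum_k\rho_k\theta_kq_k^p,(\rho_kq_k)_k)$. So do all subgradients at interior points. Consequently, the matrix $Q^+$ attached to the base point $(1,0)$ satisfies
\begin{equation}\label{eq:Qplus}
\lim_{\epsilon\to0}\limsup_N\max_{i,j}|Q^+_{ij}-q_{(i)}\delta_{ij}|=0 .
\end{equation}
Lemma~\ref{lem:list} with $u_0=0$, $c=e_i$ and $L=r$ now gives $\limsup_N\Opt_k\le q_k$.

Letting $h\to0$ in $f(t,h)-f(1,h)=\int_1^t\partial_tf(u,h)\,du$ also shows that $f(\cdot,0)$ is differentiable at $1$, with derivative $\frac12\sum_k\rho_k\theta_kq_k^p$. By convexity, $\partial_tF_N(1,0)$ converges to this value. With $\omega_k=(\theta_kq_k^p)^{1/2}$, this reads
\begin{equation}\label{eq:energy}
\E\sum_{i,j}\sqrt{\theta_{(i)}\theta_{(j)}}\,m_{ij}^p=\sum_j\omega_{(j)}^2+o(r).
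\end{equation}

\smallskip
\textbf{Step 2: An estimator.} Take a regular point $(t,h)$ with $t>1$. Treating $X$ as the signal, generate further observations of it which, together with $Y$, form the enriched model at $(t,h)$. Let $\hat x_j$ be the posterior mean of $x_j$ in that model. The vector $\hat x_j$ is computed from $Y$ and is equivariant. Since $V$ is independent of $X$ and of the new observations given $Y$, its columns can serve as the vectors $u_i$ in \eqref{eq:c1}. We let $(t,h)$ tend to $(1,0)$ slowly enough with $N$. Lemmas~\ref{lem:conc} and~\ref{lem:HJ} then give, uniformly in $j$,
\begin{equation}\label{eq:hat}
\E\max_i|m_{ij}-\langle v_i,\hat x_j\rangle|\to0,\qquad\E\big|\norm{\hat x_j}^2-q_{(j)}\big|\to0 .
\end{equation}
In particular, $\E\sum_i|m_{ij}|^3\to0$ if $q_{(j)}=0$. The law of $(m_{ij})$ is invariant under transposition, so the same holds for rows. We may therefore restrict all indices to $\mathcal I=\{i:q_{(i)}>0\}$, and we put $C_{ij}=|m_{ij}|/\sqrt{q_{(i)}q_{(j)}}$. The rows and columns of $(C_{ij})$ have bounded norms.

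\smallskip
\textbf{Step 3: A Bessel inequality.} Fix $n$. We apply Lemma~\ref{lem:converse} at $(1,0)$, with $w=\hat x_j$, to all $c$ in a fine grid of vectors having at most $n$ nonzero entries, each bounded by $\max_{i\in\mathcal I}1/q_{(i)}$. This grid has polynomially many points. Using \eqref{eq:Qplus}, and choosing $c_i$ close to $\langle v_i,\hat x_j\rangle/q_{(i)}$ on a given support, we obtain
\[
\max_{T\subset\mathcal I,\ |T|\le n}\ \sum_{i\in T}\frac{\langle v_i,\hat x_j\rangle^2}{q_{(i)}}\le\norm{\hat x_j}^2+o_\PP(1).
\]
By \eqref{eq:hat}, the squares of the $n$ largest entries in column $j$ of $(C_{ij})$ add up to at most $1+o_\PP(1)$. The other entries contribute $O(n^{-1/2})$ to $\sum_iC_{ij}^3$. As $n$ is arbitrary, $C_j^*=\max_iC_{ij}$ satisfies
\begin{equation}\label{eq:bessel}
C_j^*\le1+o_\PP(1),\qquad\sum_iC_{ij}^3\le C_j^*+o_\PP(1),\qquad\sum_iC_{ij}^p\le C_j^*+o_\PP(1).
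\end{equation}
All these variables are bounded, and their laws depend only on the level of $j$.

\smallskip
\textbf{Step 4: The permutation.} By transposition invariance,
\[
\E\sum_{i,j}\omega_{(i)}\omega_{(j)}C_{ij}^p=\E\sum_{i,j}\omega_{(j)}^2C_{ij}^p-\frac12\E\sum_{i,j}(\omega_{(i)}-\omega_{(j)})^2C_{ij}^p .
\]
By \eqref{eq:energy}, the left side is at least $\sum_j\omega_{(j)}^2-o(r)$. Comparing with \eqref{eq:bessel}, we find that $C_j^*\to1$ in probability and that the last sum has mean $o(r)$. By \eqref{eq:bessel} again, the cubes of the other entries of column $j$ add up to $o_\PP(1)$. The same holds for rows.

Each row or column has boundedly many entries larger than $1/2$. After discarding $o_\PP(r)$ rows and columns, the entries close to $1$ therefore form a matching between the remaining rows and columns, and matched indices have the same value of $\omega$. They then lie in the same level. Indeed, $p\omega_k^2=s_k(q)q_k$, so by \eqref{eq:order} and \eqref{eq:fixed}, $\omega_k=\omega_l>0$ forces $s_k(q)=s_l(q)$ and $q_k=q_l$, and hence $\theta_k=\theta_l$.

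Extend the matching to a permutation $\sigma$ that preserves the levels. Each discarded row or column contributes $O(1)$ to the sum in (c), which proves (c). By \eqref{eq:hat}, the ratio $\langle v_i,\hat x_{\sigma(i)}\rangle^2/\norm{\hat x_{\sigma(i)}}^2$ equals $q_{(i)}+o(1)$ for all but $o_\PP(r)$ indices $i\in\mathcal I$. Together with Step 1, this gives $\Opt_k\to q_k$.

\smallskip
\textbf{Step 5: Uniqueness of the maximizer.} We now drop the assumption on $\mathcal M$. The potential for the strengths $t\theta$ is $\Phi_{t,0}$. Let $q$ maximize it. Testing $\Phi_{t',0}$ with $(t/t')^{1/(p-1)}q$ gives
\[
f(t',0)\ge\psi(ts(q))-\frac{p-1}2\,t\,(t/t')^{1/(p-1)}\sum_k\rho_k\theta_kq_k^p,
\]
with equality at $t'=t$. For all but countably many $t$, the convex function $f(\cdot,0)$ is differentiable at $t$, and then $\sum_k\rho_k\theta_kq_k^p$ has the same value for all maximizers. By supermodularity, the coordinatewise maximum of two maximizers is a maximizer. Hence the maximizer is unique for such $t$.

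Finally, $\Opt_k$ is nondecreasing in $t$, since an estimator can add noise to its data. Letting such values of $t$ tend to $1$ from both sides proves (b).
\end{proof}

\section{Proofs for equal SNRs}\label{sec:equal}

The strict gain comes from the following comparison.

\begin{lem}\label{lem:strict}
Let $s>0$. Then $\sq^\alpha(s)>\sq^0(s)$ for every $\alpha>0$, and $\alpha\mapsto\psi^\alpha(s)$ is strictly increasing on $[0,1]$.
\end{lem}

\begin{proof}
A direct computation gives $r^{-1}\E\norm{\bar V-J/(1+s)}_{\mathrm F}^2=\E\norm{\bar v_1}^2-s/(1+s)$. By \eqref{eq:mean},
\[
\sq^\alpha(s)-\sq^0(s)=\frac1\alpha\int\xi\Big(\frac1{b(\xi)}-\frac1{1+s}\Big)^2\mu(d\xi).
\]
This is positive because $b$ is strictly increasing and $\mu$ has no atoms. Hence also $\psi^\alpha(s)>\psi^0(s)$.

Let $D(r)$ be the relative entropy of the linear model with $r$ columns, at fixed $N$. By Lemma~\ref{lem:convex}, applied to a full orthonormal basis, $D(r+1)-D(r)$ is nondecreasing in $r$. So $\alpha\mapsto\alpha\psi^\alpha(s)$ is convex and vanishes at $0$, and $\psi^\alpha(s)$ is nondecreasing in $\alpha$. If it took the same value at $0<\alpha<\alpha'$, convexity would make it constant on $(0,\alpha']$. By continuity it would then equal $\psi^0(s)$ there, a contradiction.
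\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:equal}}]
By Lemma~\ref{lem:q}, $2\psi^\alpha(s)\le\min(s,2s^2)$. Hence $\Theta^\alpha$ tends to infinity at $0$ and at infinity, and its minimum is attained and positive. For $q>0$ and $s=p\theta q^{p-1}$,
\[
\Phi^{\alpha,\theta}(q)=\psi^\alpha(s)-\frac{p-1}2\,\theta^{-1/(p-1)}(s/p)^{p/(p-1)}
\]
has the sign of $\theta-\Theta^\alpha(s)$. So $\mathcal M=\{0\}$ if $\theta<\theta_c(\alpha)$, and $0\notin\mathcal M$ if $\theta>\theta_c(\alpha)$. The first claim follows from Theorem~\ref{thm:general}(b), and part (b) follows from Lemma~\ref{lem:strict}.

For (a), write $2\psi^0(s)=s-\log(1+s)=\max_{0\le u<1}\{su+u+\log(1-u)\}$. Exchanging the two maxima gives $2\max\Phi^{0,\theta}=\max_u\{\theta u^p+u+\log(1-u)\}$, which is positive exactly when $\theta$ exceeds the stated value.

For (c), let $\mathcal E(s)=s-2\psi^\alpha(s)=\int_0^s(1-\sq^\alpha)$, which is concave and increasing. If $\alpha>0$, then \eqref{eq:mean} gives
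\[
1-\sq^\alpha(s)=\frac1\alpha\int\Big(1-\frac{\xi}{b^2}\Big)d\mu=\frac1\alpha\int\frac1b\Big(1-\frac{\alpha s}{b+s}\Big)d\mu .
\]
On the support of $\mu$ we have $|\sqrt\xi-s|\le2\sqrt s$, so $b/s\to1$ uniformly as $s\to\infty$. Therefore $\mathcal E(s)\sim(1-\alpha/2)\log s$, and this also holds for $\alpha=0$. Since $2\Phi^{\alpha,\theta}(1)=\theta-\mathcal E(p\theta)$, we get $\limsup_p\theta_c(\alpha)/\log p\le1-\alpha/2$.

For the lower bound, put $y=(p-1)\mathcal E(s)/s$. Then
\[
\Theta^\alpha(s)\ge\frac s{ep}\Big(\frac s{2\psi^\alpha(s)}\Big)^{p-1}\ge\frac{p-1}p\,\mathcal E(s)\,\frac{e^{y-1}}y .
\]
For $s\ge p$, this is at least $(1-1/p)\mathcal E(p)$. For $1\le s\le p$ and large $p$, concavity gives $y\ge\frac13\log p$, so $\Theta^\alpha(s)$ is at least of order $p^{1/3}/\log p$. For $s\le1$, we have $2\psi^\alpha(s)\le\min(2s^2,\sq^\alpha(1)s)$, so $\Theta^\alpha(s)\ge\sq^\alpha(1)^{2-p}/(2ep)$, which grows exponentially in $p$. This proves (c).
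\end{proof}

\section{Proofs for strong and weak spikes}\label{sec:two}

In this section $K=2$, $\nu_1=1-\gamma$ and $\nu_2=a\gamma$. The next lemma describes what the strong columns reveal about the weak ones in the linear model.

\begin{lem}[Elimination in the linear model]\label{lem:scaling}
Let $\gamma\to0$ and $s_1\to\bar s>1$, and put $\chi=1-1/\bar s$. For every $u>0$,
\[
\sq_2(s_1,\gamma u)\to\chi\,\sq^a(\chi u).
\]
\end{lem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:elim}}]
Take $\theta_1>\theta_c(0)$ such that $\Phi^{1,\theta_1}$ has a unique maximizer $\bar q$. By Theorem~\ref{thm:general}(b), this excludes countably many values, and $\bar q$ is the limit of the optimal correlation.

\smallskip
\textbf{Step 1: Positivity of $\chi$.} Let $q_0>0$ maximize $\Phi^{0,\theta_1}$. The derivative of this function has the sign of $p\theta_1q^{p-2}(1-q)-1$, which is increasing for $q\le(p-2)/(p-1)$. Hence $q_0>(p-2)/(p-1)$, and $p\theta_1q_0^{p-1}=q_0/(1-q_0)>1$. By Lemma~\ref{lem:strict}, $\Phi^{1,\theta_1}-\Phi^{0,\theta_1}$ is strictly increasing, so $\bar q\ge q_0$. Therefore $\bar s=p\theta_1\bar q^{\,p-1}>1$ and $\chi>0$.

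\smallskip
\textbf{Step 2: The limiting potential.} Write $\theta_2=\gamma\vartheta$, where $\vartheta$ may depend on $\gamma$. Since $\partial_2\psi=\rho_2\sq_2/2$,
\begin{gather*}
\alpha\Phi(q_1,q_2)=(1-\gamma)\,\Phi^{1-\gamma,\theta_1}(q_1)+a\gamma^2\,\Xi(q_1,q_2),\\
\Xi(q_1,q_2)=\frac12\int_0^{p\vartheta q_2^{p-1}}\sq_2\big(p\theta_1q_1^{p-1},\gamma u\big)\,du-\frac{p-1}2\,\vartheta q_2^p .
\end{gather*}
Let $\gamma\to0$ along any sequence, and choose $(q_1,q_2)\in\mathcal M$ for each $\gamma$. On $[0,1]^2$ we have $\gamma^2|\Xi|\le\gamma p\theta_1$. Also $\Phi^{1-\gamma,\theta_1}\to\Phi^{1,\theta_1}$ uniformly on $[0,1]$, by Lemma~\ref{lem:q}(b). Hence $q_1\to\bar q$. Moreover, $q_2$ maximizes $\Xi(q_1,\cdot)$.

If $\vartheta\to\vartheta_0\in(0,\infty)$, then Lemma~\ref{lem:scaling} and bounded convergence give, uniformly in $q\in[0,1]$,
\begin{equation}\label{eq:Xi}
\Xi(q_1,q)\to\psi^a(\chi p\vartheta_0q^{p-1})-\frac{p-1}2\,\vartheta_0q^p=\Phi^{a,\chi^p\vartheta_0}(q/\chi).
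\end{equation}
So every limit point of $q_2/\chi$ maximizes $\Phi^{a,\chi^p\vartheta_0}$. With Theorem~\ref{thm:general}(b), this proves (b).

\smallskip
\textbf{Step 3: The threshold.} Suppose that $\chi^p\vartheta\le(1-\varepsilon)\theta_c(a)$ and that $q_2>0$ along the sequence. By \eqref{eq:fixed}, with $\gamma_2=\gamma$, we have $1\ge q_2^{p-2}\ge1/(4p\vartheta)$. Thus both $\vartheta$ and $q_2$ are bounded away from zero. Along a subsequence, \eqref{eq:Xi} then produces a positive maximizer of $\Phi^{a,\theta}$ with $\theta<\theta_c(a)$, which is impossible. So for small $\gamma$, every maximizer has $q_2=0$.

Suppose instead that $\vartheta\ge\vartheta_0\coloneqq(1+\varepsilon)\chi^{-p}\theta_c(a)$. For fixed $q_1$ and $\gamma$, the maximum of $\Xi(q_1,\cdot)$ is nondecreasing in $\vartheta$. Indeed, if $\vartheta$ increases while $\vartheta q^{p-1}$ is held fixed, then both $q$ and $\vartheta q^p$ decrease. By \eqref{eq:Xi}, this maximum is therefore positive for small $\gamma$, whereas $\Xi(q_1,0)=0$. So every maximizer has $q_2>0$. Theorem~\ref{thm:general}(b) now gives (a).
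\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scaling}}]
Substitute $\tau=\gamma^2\tau'$, $A=\gamma^2A'$ and $B=\gamma B'$, so that $P_2=\gamma^2P'$ with $P'=u^2+B'u+A'$. The system \eqref{eq:AB} becomes
\[
B'=(1-\gamma)\frac{B's_1+\gamma A'}{P_1}+1-\frac{au^2}{P'},\qquad
\tau'=A'\Big(1-(1-\gamma)\frac{s_1}{P_1}-\frac{au}{P'}\Big).
\]
Fix $\tau'>0$. Since $P_1\ge s_1^2$ and $P'\ge A'$, we have
\[
\tau'\le A'\le\frac{\tau'+u}{1-1/s_1},\qquad 0<B'\le\frac{1+\gamma A'/s_1^2}{1-1/s_1}.
\]
Hence $P_1\to\bar s^{\,2}$, and every limit point of $(A',B')$ satisfies
\[
\chi B'=1-\frac{au^2}{P'}>0,\qquad\tau'=A'\Big(\chi-\frac{au}{P'}\Big).
\]
This says that $(\tilde A,\tilde B)=(\chi^2A',\chi B')$ is the positive solution of \eqref{eq:AB} for $K=1$, rank ratio $a$, SNR $\tilde s=\chi u$ and parameter $\tilde\tau=\chi\tau'$. By uniqueness, $(A',B')$ converges.

The integral defining $\sq_2$ and the bound in Lemma~\ref{lem:q}(b) keep their form under the substitution. With $\tilde P=\tilde s^2+\tilde B\tilde s+\tilde A$, dominated convergence gives
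\[
\sq_2(s_1,\gamma u)=\frac1{2\pi}\int_0^\infty\frac u{P'}\frac{\sqrt{(4A'-B'^2)_+}}{A'}\,d\tau'
\to\frac1{2\pi}\int_0^\infty\frac{\chi\tilde s}{\tilde P}\,\frac{\chi\sqrt{(4\tilde A-\tilde B^2)_+}}{\tilde A}\,\frac{d\tilde\tau}\chi=\chi\,\sq^a(\chi u).\qedhere
\]
\end{proof}

\end{document}
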